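\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\Obs}{\mathrm{Syn}_{\mathrm{obs}}}
\newcommand{\Loop}{\mathsf{loop}}
\newcommand{\Move}{\mathsf{move}}
\newcommand{\Times}{\mathsf{times}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Games with alternating certainty,\\
and the limits of decidability criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordination games with observable $\omega$-regular winning conditions are
decidable if, on every play, the players are infinitely often certain of the
state at the same time. We study what happens if they only take turns. For
every recursively enumerable set $S$, we construct a finite two-player game
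structure with such \emph{alternating} certainty on which deciding the winner,
for a given $\omega$-regular set of state sequences, is Turing equivalent
to~$S$. This remains true if only observable conditions are admitted. Thus,
synthesis on a fixed structure can be undecidable without being as hard as the
halting problem.

For three players, and with no assumption of certainty, we show that the set of
finite structures on which this problem is decidable is $\Pi^1_1$-hard. Hence
game structures, taken with their fixed action sets, admit no arithmetical
criterion for decidability, let alone an effective one like the
information-fork criterion for architectures.
\end{abstract}

\section{Introduction}

Distributed synthesis asks for several programs that meet a common
specification although each of them sees only part of the system. In terms of
games, a coalition of players with imperfect information has to win against
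Nature on a finite graph. The problem is undecidable~\cite{PetRei79,PnuRos90},
and much of the work on it has been a search for the boundary of decidability.

For architectures with fixed communication links, the boundary is known.
Finkbeiner and Schewe~\cite{FS05} proved that an architecture has a decidable
synthesis problem exactly when it contains no \emph{information fork}. Exact
criteria have also been found for families of two-process systems with dynamic
links~\cite{Links20,Links26}. For games on graphs, where the flow of
information may depend on the state in any way, the known general conditions
are only sufficient. They include hierarchical information that recurs along
every play~\cite{BMB18}, and finiteness of the tracking of the players'
knowledge~\cite{BKP11}; see also~\cite{BMR16}.

Berwanger and Mathew~\cite{BM14} traced undecidability to uncertainty about the
state that is never resolved. They proved that games with observable winning
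conditions are decidable under \emph{recurring certainty}. Later they showed
that it suffices for all players to know the state in the same round,
infinitely often on every play~\cite{BM17}. This line of work leads to two
questions. Do the players need to be certain at the same time? And can
conditions on their knowledge be refined until they separate the decidable game
structures from the others, as information forks do for architectures?

In this paper, we answer both questions. We fix a finite game structure,
including its action sets, and take as input an $\omega$-regular condition on
the sequence of states. We show the following.
\begin{itemize}
\item On two-player structures where the players take turns in being certain of
the state, this problem can have any recursively enumerable Turing degree
(Theorem~\ref{thm:degrees}).
\item The set of three-player structures on which it is decidable is
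$\Pi^1_1$-hard (Theorem~\ref{thm:criterion}). No certainty is assumed here.
\end{itemize}
Both results also hold for observable conditions alone. By the first, there is
no dichotomy between decidable structures and those that are hard for the
halting problem. By the second, no property that can be stated by quantifying
over finite objects, such as histories, epistemic models, automata and bounds,
characterises decidability.

Computations can be written along chains of indistinguishable plays, as in the
consensus game acceptors of Berwanger and van den Bogaard~\cite{BB15}, and
machines whose reachability problems have a prescribed degree are
classical~\cite{She65}. The difficulty is the upper bound. A winning condition
can inspect every configuration, and it can start a computation anywhere, even
at a configuration that no input produces. As Sutner~\cite{Sut11} has stressed,
the usual constructions of intermediate degrees disclose a complete set to a
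finite-state observer. Our main tool is a machine that accepts a given set and
discloses, to the observers arising from our games, nothing undecidable except
membership in that set (Theorem~\ref{thm:machine}). It checks a Diophantine
equation whose unknowns have all been multiplied by a large factorial.

\section{Coordination games with imperfect information}

We use the model of~\cite{BM14}, in the formulation of~\cite{BM17}. Each
player~$i$ has finite sets $A^i$ of actions and $B^i$ of observations, and $A$
is the set of action profiles. A \emph{game structure} $G$ consists of a finite
set $V$ of states, an initial state~$v_0$, a move relation
$\Delta\subseteq V\times A\times V$ that offers a successor for every state and
profile, and observation functions $\beta^i:V\to B^i$. In each round the
players choose their actions, Nature chooses a successor $v$, and Player~$i$
observes $\beta^i(v)$. Two histories are \emph{indistinguishable} to a player
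if they give him the same sequence of observations and of own actions. A
\emph{strategy} maps histories to actions and is constant on indistinguishable
histories.

A \emph{winning condition} is an $\omega$-regular set $W\subseteq V^\omega$,
given by a B\"uchi automaton. Actions thus matter only through their effect on
the states. The coalition \emph{wins} if it has a strategy profile all of whose
outcomes have their state sequence in~$W$. A colouring of the states is
\emph{observable} if the observation of each player determines the colour. A
condition is observable if it depends only on the sequence of colours under
such a colouring.

For a fixed structure $G$, let $\Syn(G)$ be the problem of deciding, given $W$,
whether the coalition wins. Let $\Obs(G)$ be its restriction to observable
conditions. We use standard facts on automata and monadic second-order logic
(MSO)~\cite{GTW02}, and on recursion theory~\cite{Rog67}.

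\section{Alternating certainty}

A player is \emph{certain} at a history if all histories that he cannot
distinguish from it end at the same state. A two-player structure has
\emph{alternating certainty} if, on every play and from some round onwards,
Player~1 (he) is certain after every even round and Player~2 (she) is certain
after every odd round. If they were certain after the same rounds, then
$\Obs(G)$ would be decidable by~\cite{BM17}.

\begin{theorem}\label{thm:degrees}
From an index of a recursively enumerable set $S$ one can construct a
two-player game structure $G$ with alternating certainty, and with two actions
for each player, such that both $\Syn(G)$ and $\Obs(G)$ are Turing equivalent
to~$S$.
\end{theorem}

We first describe what a finite automaton can see of a tuple of numbers written
in unary. Then we construct and analyse the machine, and finally we turn it
into a game.

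\subsection{Periodic functions}

For $m\ge1$, write $x\equiv_m y$ if $x=y$, or if $x,y\ge m$ and $m$ divides
$x-y$. Extend this to tuples componentwise. A subset of $\N^d$, or a function
from $\N^d$ to a finite set, is \emph{periodic} with period $m$ if it respects
$\equiv_m$. Multiples of a period are periods, and finite sets are periodic.

A function $g:\N^d\to\N$ is \emph{continuous} if, for every $m$, the
$\equiv_m$-class of $g(x)$ is a periodic function of~$x$. Addition,
multiplication, the factorial and $x\mapsto\max(x-1,0)$ are continuous.
Continuity is preserved by composition and by definition by periodic cases.
Substituting continuous functions into a periodic function gives a periodic
function. All such assertions below are effective: values and periods can be
computed from the given data.

\begin{lemma}\label{lem:periodic}
\begin{enumerate}
\item[(a)] Let $f(z,i)$ be periodic with values in a finite monoid, and let
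$\Phi(z,i)$ be a tuple of polynomials over~$\N$. Start from a tuple $z$ and the
unit. For $i=\ell-1,\dots,0$, multiply by $f(z,i)$ and replace $z$ by
$\Phi(z,i)$. Then the final product is periodic, and the final tuple is
continuous, in $(z,\ell)$.
\item[(b)] Let $Z\subseteq\N^d\times\N^k$ be periodic and let $g$ be continuous
on $\N^d$. Then the set of $x$ with $(x,y)\in Z$ for some $y$ is periodic. This
remains true if we also require $y_1+\dots+y_k=g(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m$ be any period of $f$. Consider the triple formed by the
$\equiv_m$-class of the current tuple, the residue of $i$ modulo $m$, and the
product so far. The steps with $i\ge m$ all transform this triple by the same
map of a finite set, say of size~$N$. If $\ell\ge m+N$, then adding $m\cdot N!$
to $\ell$ changes neither the initial triple nor the triple reached after these
steps. The remaining $m$ steps then yield the same product and the same class.

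(b) We may assume that $Z$ is a single class, and then the first claim is
clear. The possible sums $y_1+\dots+y_k$ form a singleton or an infinite
arithmetic progression, whose inverse image under $g$ is periodic.
\end{proof}

A \emph{triangular system} consists of some initial variables followed by
blocks of further variables. Each block is either free, or its sum is
prescribed as a continuous function of the earlier variables. We can eliminate
the blocks from last to first by Lemma~\ref{lem:periodic}(b). Hence the initial
values that extend to a solution satisfying a given periodic condition form a
periodic set.

To \emph{compare} a block $y$ with a continuous function $g$ means to split a
system in two. In the first, we add a free variable $s$ and require
$\sum y=g+s$. In the second, we add $s$ to the block and require $s+\sum y=g$.
Every value of $y$ occurs in one of them, and $s$ is the absolute difference.

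\subsection{A machine that discloses only its answer}

A \emph{machine} has finitely many locations, counters and edges. An edge
carries a test $x{=}0?$ or $x{>}0?$, or an update such as $x^-y^+$. An update
decrements and increments the listed counters at once, and is blocked if a
counter would become negative. A \emph{configuration} consists of a location
and arbitrary counter values. We require the following.
\begin{itemize}
\item Every configuration has at most one successor and at most one
predecessor, and all runs are finite.
\item There is a start location without incoming edges, and a final location
without outgoing edges.
\item There are two disjoint groups of counters, of the same size, whose sums
no step changes. The pair $n=(n_1,n_2)$ of these sums is the \emph{parameter}
of a configuration.
\end{itemize}
The machine \emph{accepts} $n$ if some run with parameter $n$ leads from the
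start location to the final location.

A \emph{labelling} $\lambda$ assigns to each configuration a binary relation on
$\{0,1\}$, and is periodic in the counters at each location. These relations
form a monoid under composition, and each of the sixteen satisfies
$\rho^2=\rho^4$. A configuration is \emph{refuted} if the product of the labels
along the maximal run from it is the empty relation.

\begin{theorem}\label{thm:machine}
From an index of a recursively enumerable set $R\subseteq\N^2$ one can
construct a machine that accepts exactly $R$ and has the following property.
Given any labelling, one can compute periodic sets $Y_0,Y_1\subseteq\N^2$ such
that the set of parameters of refuted configurations is $Y_0\cup(Y_1\cap R)$.
\end{theorem}

\paragraph{The equation.}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, we can
compute an integer polynomial $D$ such that $n\in R$ if, and only if,
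$D(n,\zeta_1,\dots,\zeta_h)=0$ has a solution in positive integers. An
\emph{input} is a tuple of natural numbers
\[
 I=(n_1,n_2,k,u,y,x_1,\dots,x_h,z_1,\dots,z_h).
\]
It is \emph{admissible} if $u=k!$, the numbers $y,x_i,z_i$ are positive, and
$u$ divides every~$x_i$. Define the integer polynomials
\begin{align*}
 \tilde D&=u^{\deg D}\,D(n,z_1/u,\dots,z_h/u),\\
 H&=(k-n_1-n_2)\,u-y-\textstyle\sum_i(x_i+z_i),\\
 F&=u\cdot\bigl(\tilde D^2+H^2+
     \textstyle\sum_i(z_i^2+z_iu+2u^2-x_iu)^2\bigr).
\end{align*}
Write $F=Q-P$, where $P$ and $Q$ have coefficients in~$\N$.

\begin{lemma}\label{lem:equation}
On admissible inputs, $F\ge H^2$ and $u$ divides~$F$. If moreover $F=0$, then
$n\in R$, the numbers $y,x_i,z_i$ are multiples of $u$, and each $x_i/u$ is
even and at least~$4$. Conversely, for every $n\in R$ and every sufficiently
large $k$, some admissible input with these values has $F=0$.
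\end{lemma}

\begin{proof}
The first claim is immediate. If $F=0$, then $\zeta_i=z_i/u$ is a positive
rational root of the monic integer polynomial $\zeta^2+\zeta+2-x_i/u$. So
$\zeta_i$ is a positive integer, and $x_i/u$ is even and at least~$4$. Now
$\tilde D=0$ gives $n\in R$, and $H=0$ shows that $u$ divides~$y$. Conversely,
given a solution $\zeta$ and a large $k$, put $z_i=\zeta_iu$ and
$x_i=(\zeta_i^2+\zeta_i+2)u$, and solve $H=0$ for~$y$.
\end{proof}

The factor $k!$ hides the residues of the unknowns. A test for divisibility by
$u$ would still disclose the parity of the quotient. For this reason, the
machine will test the numbers $x_i$ and not the numbers~$z_i$.

\paragraph{The program.}
We build machines from single edges by sequencing and by the following loop,
borrowed from reversible programming~\cite{YG07}. The program
$\Loop(a,b)\{\Pi\}$ has a head location, which is entered by the test
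$b{=}0?$. From the head, $a{=}0?$ leads to the exit and $a{>}0?$ leads to the
start of~$\Pi$. From the end of $\Pi$, the test $b{>}0?$ leads back to the
head. Whenever two edges enter or leave a location, they carry complementary
tests. So successors and predecessors are unique. We abbreviate
\begin{align*}
 \Move(a,b)\{\Pi\}&=\Loop(a,b)\{a^-b^+;\ \Pi\},\\
 \Times(a)\{\Pi\}&=\Move(a,a')\{\Pi\};\ \Move(a',a)\{\},
\end{align*}
with a fresh counter $a'$ for each occurrence of $\Times$. If $\Pi$ restores
$a$ and $a'$, then a complete pass through $\Times(a)\{\Pi\}$ executes $\Pi$
exactly $a$ times and restores both counters.

There is a counter for each input variable. To add a monomial to a counter $p$,
we nest one level of $\Times$ loops for each factor around~$p^+$. If a variable
is repeated, then its value is already spread over its own counter and some
auxiliary counters of enclosing loops. In that case, the level consists of one
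$\Times$ loop for each of these counters, in sequence. The counter of an input
variable and all auxiliary counters derived from it in this way are its
\emph{parts}. We add a polynomial by adding its monomials in turn. The machine
is the following program.
\begin{enumerate}
\item[0.] $p{=}0?$; $q{=}0?$
\item[1.] Add $P(I)$ to $p$.
\item[2.] Add $Q(I)$ to $q$. Then test that $y,x_i,z_i$ are positive, and that
all counters other than $p$, $q$ and those of the input variables are zero.
\item[3.] $v^+$; $\Move(k,j)\bigl\{\Loop(v,w)\{v^-;\ \Times(j)\{w^+\}\};\
\Move(w,v)\{\}\bigr\}$
\item[4.] $\Loop(v,g)\{v^-u^-g^+\}$; $u{=}0?$; then, for each $i$, the
\emph{division}
\[
 \Loop(x_i,\bar x_i)\bigl\{g{>}0?;\
 \Loop(g,\bar g)\{g^-\bar g^+x_i^-\bar x_i^+\};\ \Move(\bar g,g)\{\}\bigr\}.
\]
\item[5.] $\Loop(p,o)\{p^-q^-o^+\}$; $q{=}0?$
\end{enumerate}
Every complete iteration of a loop decreases its first counter, so all runs are
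finite. The two groups are the parts of $n_1$ and of $n_2$; we make them equal
in size by adding unused parts. On a run from the start location, Stage~3
computes $v=k!$, Stage~4 checks that $u=k!$ and that $u$ divides each $x_i$,
and Stage~5 checks that $F(I)=0$. By Lemma~\ref{lem:equation}, the machine
accepts exactly~$R$.

\paragraph{The analysis.}
Fix a labelling $\lambda$. By the \emph{product} of a piece of the program,
from a configuration $c$ in it, we mean the product of the labels until the run
leaves the piece or halts. A \emph{comparison} is a loop whose body is a single
update that decrements two counters. In the next lemma, the location of $c$ is
fixed and its counters vary.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(a)] The product of Stages 0--3 is periodic in $c$, and so is the
condition that the run completes Stage~3. The counter values on completion are
given by continuous functions of~$c$.
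\item[(b)] Once it is fixed which of its two counters is larger, the product of
a comparison is periodic in $c$ and the absolute difference of these counters.
\item[(c)] Let $c$ be at the head of a division, with $x_i=tg+r$, $r+s=g$ and
$s>0$. Then the product of the division is periodic in $(c,t,r,s)$. If $r=0$,
$t\ge4$ is even, and $g$ is a period of $\lambda$, then the product is the same
as for $x_i=4g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We prove the corresponding statement for all subprograms, by induction. It
is clear for an edge and is preserved by sequencing. In each loop of these
stages, a complete iteration lowers the first counter from $i+1$ to $i$. It
transforms the other counters by polynomials over $\N$ in their values and~$i$.
For instance, the outer loop of Stage~3 maps $(j,v)$ to $(j+1,(j+1)v)$. By
induction, the product of one iteration is periodic, and so is the condition
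that the iteration halts. Add to the monoid a flag for halting, after which
further factors are ignored. Then Lemma~\ref{lem:periodic}(a) covers runs from
the head. A run from any other location first reaches the head, leaves the
loop, or halts.

(b) Let the two counters be $\ell$ and $\ell+s$. The update is executed $\ell$
times, unless an initial test fails. When $i$ executions remain, the two
counters are $i$ and $i+s$, and the others are only incremented. Apply
Lemma~\ref{lem:periodic}(a). The boundedly many steps before and after these
iterations contribute periodic factors.

(c) If $\bar g>0$, the division ends within boundedly many steps. Otherwise
there are $t$ complete iterations. In the one that is followed by $i$ more, the
inner comparison has difference $ig+r$. Its product is periodic by~(b), and
that of the subsequent $\Move$ is periodic as in~(a). So
Lemma~\ref{lem:periodic}(a) applies. If $r>0$, one further comparison follows,
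with difference~$s$, and the run halts in it.

For the last claim, adding $g$ to a value of at least $g$ does not change a
label. Before the last iteration we have $x_i\ge g$, and after the first one we
have $\bar x_i\ge g$. So the product has the form $\alpha\rho^{\,t-2}\beta$,
where $\alpha,\rho,\beta$ do not depend on $t\ge3$. For even $t\ge4$, this is
$\alpha\rho^2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
Call a configuration \emph{early} if it lies in Stage 0 or~1 and its run enters
Stage~5. We will see that only these configurations can depend on the
equation. We treat the finitely many locations separately.

\medskip\noindent\emph{Configurations that are not early.}
Consider first a location in Stages 0--3. In Stage~3, the parts of $u$ or $x_i$
shall mean just that counter. We describe all configurations $c$ at the
location by finitely many triangular systems with initial variables~$n$.
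\begin{enumerate}
\item Choose the parts of $n_1$ and $n_2$ with the prescribed sums. Choose
freely all other counters, except $p$ and the parts of $u$ and of the~$x_i$.
These choices determine continuously the value $\hat v$ that $v$ has after
Stage~3, if the run gets there. Indeed, for a location in Stages 0--2, it is
the factorial of the sum of the parts of~$k$. For a location in Stage~3, use
Lemma~\ref{lem:pieces}(a); that stage does not involve the omitted counters.
\item Choose the parts of $u$, comparing them with $\hat v$.
\item For each $i$, choose $t_i$ freely, then $r_i,s_i$ with sum $\hat v$ and
$s_i>0$, and then the parts of $x_i$ with sum $t_i\hat v+r_i$. For $\hat v=0$
we use a separate system in which these parts are free; a division by zero ends
within boundedly many steps.
\item In Stages 0 and~1, choose $p$ freely. Otherwise, compare $p$ with the
value of $q$ after Stage~3. That value is a continuous function of the counters
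already chosen, since Stages 2 and~3 do not involve~$p$.
\end{enumerate}
The variables now include all differences, quotients and remainders that the
run of a configuration that is not early can meet. Which tests the run passes
is a periodic condition on them, and the counter values between the pieces are
continuous. By Lemma~\ref{lem:pieces}, the statement ``$c$ is refuted and not
early'' is therefore a periodic condition on the variables of each system.

For a location in Stage 4 or~5, we use the same systems and omit the tests that
are past. Here $u$ is compared with $v$, $p$ is compared with $q$, and the
divisor $\hat g$ is a sum of some of $v,g,\bar g$, depending on the location.
If $c$ lies in the inner comparison of a division, that comparison comes first.
Then we take either $x_i+s=g$, or $x_i=g+s$ with $s=t_i\hat g+r_i$ (and with
$s$ free if $\hat g=0$).

Eliminating the blocks, we find that the parameters of the refuted
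configurations that are not early form a computable periodic set.

\medskip\noindent\emph{Early configurations.}
Let $c$ be early, and let $I$ be the input obtained by summing the parts of
each variable. Then $I$ is admissible. Erase $p$ and $q$ from Stages 1 and~2,
where they are never tested. Predecessors are still unique. The run from $c$
and the standard run on $I$, which begins with all auxiliary counters at zero,
end Stage~2 in the same configuration. So the former is a suffix of the latter.

Let $\theta(c)$ be the number of increments of $p$ in the missing prefix, with
$\theta(c)=0$ in Stage~0. This is a sum, over finitely many finished or
enclosing loops, of the number of completed iterations times a monomial in~$I$.
Each such number of iterations is a sum of current counters, possibly minus
one. Hence $\theta$ is given by a continuous function. In terms of the counters
of $c$, the run enters Stage~5 with the values $p+P(I)-\theta(c)$ and $q+Q(I)$.
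So the last comparison amounts to comparing
\begin{equation}\label{eq:last}
 p\qquad\text{with}\qquad q+\theta(c)+F(I).
\end{equation}

An admissible input is a continuous function of $n$ and of the tuple
$J=(k,y,t_1,\dots,t_h,z_1,\dots,z_h)$, where $t_i=x_i/u$. Take $n$, $J$ and a
further variable $f$ as initial variables. Choose the parts of the input
variables with the prescribed sums, and choose all other counters except $p$
freely. Finally, compare $p$ with $q+\theta(c)+f$. By
Lemma~\ref{lem:pieces}, \eqref{eq:last} and elimination, we obtain a periodic
set $\Psi$ such that, for all admissible $I$,
\[
 \text{some early configuration with input $I$ is refuted}
 \iff (n,J,F(I))\in\Psi .
\]

Suppose now that $u$ is a period of $\lambda$ and that all $t_i$ are even and
at least~$4$. By the last part of Lemma~\ref{lem:pieces}(c), the product of
each division is then a periodic function of the counters alone. So we can
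repeat the construction with initial variables $I$ and $f$, and without the
quotients. This gives a periodic set $\Psi'$ such that, for admissible inputs
of this kind, the same property is equivalent to $(I,F(I))\in\Psi'$.

Let $m$ be a common period of $\lambda$, $\Psi$ and $\Psi'$. We divide the
admissible inputs into three cases, and use that
\[
 H=k!\,\bigl(k-n_1-n_2-\textstyle\sum_i t_i\bigr)-y-\sum_i z_i .
\]

\emph{Case $F\ge m$.} Fix the $\equiv_m$-classes of $n$ and~$J$. They determine
$F$ modulo $m$, and hence whether $(n,J,F)\in\Psi$. It remains to find the $n$
for which some $J$ in the class has $F\ge m$. If the class of $J$ is infinite,
every $n$ qualifies: as one coordinate of $J$ tends to infinity, so does $|H|$,
and $F\ge H^2$. Otherwise the class is a singleton. Then $|H|\ge m$ once
$n_1+n_2$ exceeds a computable bound, and smaller $n$ can be checked directly.
So this case contributes a computable periodic set of parameters.

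\emph{Case $F<m$ and $k<m$.} Here $H^2<m$, which bounds all coordinates of $n$
and~$J$. This case contributes a computable finite set.

\emph{Case $F<m$ and $k\ge m$.} Since $u\ge m$ divides $F$, we have $F=0$. By
Lemma~\ref{lem:equation}, we have $n\in R$, the set $\Psi'$ applies, and
$u,y,x_i,z_i$ are all $\equiv_m$-equivalent to~$m$. Conversely, for $n\in R$,
such inputs exist with $k$ in every infinite class. So this case contributes
exactly $Y_1\cap R$, where
\[
 Y_1=\{\,n : (n,k,m,\dots,m,0)\in\Psi'\text{ for some }k\ge m\,\}.
\]
Let $Y_0$ be the union of all other contributions.
\end{proof}

\subsection{From machines to games}\label{sec:game}

Fix a machine for $R$ as in Theorem~\ref{thm:machine}, and let $d$ be the size
of its two groups. Write a configuration $c$ as the word
\[
 \mathrm{enc}(c)=1^{c_1}\#_1\,1^{c_2}\#_2\cdots 1^{c_r}\#_r\,\ell ,
\]
where $\ell$ is the location and the two groups come first. We call $\#_d$ and
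$\#_{2d}$ the \emph{markers}. Their positions depend only on the parameter.

A step $c^0\to c^1$ is described by a \emph{step word} $e=e_1\dots e_L$ of
pairs of letters. Its tracks $e^0$ and $e^1$ are $\mathrm{enc}(c^0)$ and
$\mathrm{enc}(c^1)$. Their lengths differ by at most one, and the shorter is
padded at the end. We admit only pairs in which a marker, if present, is paired
with itself. Since each counter changes by at most one, the step words are
recognised by a complete deterministic automaton~$\calD$. No step word is a
proper prefix of another.

\paragraph{Views.}
Let $s_0,\dots,s_L$ be the run of $\calD$ on $e$, and let $\sigma\in\{0,1\}$.
We define \emph{views} $(\sigma,i)$ for Player~1 and $[\sigma,i]$ for Player~2:
\begin{align*}
 (\sigma,i)&=e^\sigma_1\dots e^\sigma_{i-1}\,
   \langle\sigma,s_{i-1},e_i\rangle\,e_{i+1}\dots e_L &&(1\le i\le L),\\
 [\sigma,i]&=e^\sigma_1\dots e^\sigma_i\,
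   \langle\sigma,s_i\rangle\,e_{i+1}\dots e_L &&(0<i<L),\\
 [\sigma,0]&=\langle s_0\rangle\,e_1\dots e_L,\qquad
 [\sigma,L]=\mathrm{enc}(c^\sigma).
\end{align*}
The bracketed symbols are \emph{cursors}. We declare $(\sigma,i)$
\emph{adjacent} to $[\sigma,i-1]$ and to $[\sigma,i]$. Since $[0,0]=[1,0]$, the
views of a step form a path from $\mathrm{enc}(c^0)$ to $\mathrm{enc}(c^1)$. A
view with a cursor determines its step, because it contains the source or the
target in full, and successors and predecessors are unique. So the graph of
views is obtained from the graph of steps by subdividing its edges.

\paragraph{The structure $G$.}
Nature will show adjacent views to the two players. Odd rounds are called
\emph{gaps} and even rounds \emph{cells}. Letters, pairs and his cursor are
shown in cells, whereas her cursor is shown in a gap. The signal ``!''\ ends a
view. All observations that we do not mention are blank.

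In the \emph{prefix phase}, Nature shows in each cell an arbitrary letter,
other than padding, to both players. The state records the parity of the round
and the current letter. For each $\sigma$, it also records the set $S_\sigma$
of states that $\calD$ reaches on words whose track $\sigma$ is the prefix
shown so far.

Nature may leave this phase by choosing $\sigma$, a state $s\in S_\sigma$, and
a pair $b=(b^0,b^1)$. Let $s'$ be the successor of $s$ under~$b$. The choice is
made in the first round of one of the following sequences.
\begin{enumerate}
\item[(i)] In a gap, she sees $\langle\sigma,s\rangle$, or $\langle s\rangle$
if it is the first round. In the next cell, he sees
$\langle\sigma,s,b\rangle$ and she sees~$b$.
\item[(ii)] If $b^\sigma$ is not padding: in a cell, he sees
$\langle\sigma,s,b\rangle$ and she sees~$b^\sigma$. In the next gap, both
see~``!''\ if $s'$ is accepting; otherwise she sees $\langle\sigma,s'\rangle$.
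\item[(iii)] If $b^\sigma$ is padding and $s'$ is accepting: in a gap, she
sees~``!''. In the next two rounds, he sees $\langle\sigma,s,b\rangle$ and
then~``!''.
\end{enumerate}
Unless the views have ended, the \emph{suffix phase} follows. Nature shows in
each cell an arbitrary pair to both players. The state records only the parity,
the current pair, and the state of $\calD$, which is run from~$s'$. As soon as
that state is accepting, both players see~``!''\ in the next gap.

The actions are $0$ and~$1$. The action that a player takes just after
seeing~``!''\ is his or her \emph{answer}. It is stored in the state and not
shown. All other actions have no effect. When both have answered, the play
\emph{terminates} in a sink that both observe. The sink displays the two
answers, and whether her view was the code of a start configuration, of a final
configuration, or neither. We colour each sink by its name, and every other
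state according to whether it shows a marker. This colouring is observable.

\begin{lemma}\label{lem:certain}
The structure $G$ has alternating certainty.
\end{lemma}

\begin{proof}
In a sink, both players are certain. On a play that stays in the suffix phase,
each has seen a state of $\calD$ and all later pairs, so both are eventually
certain in every round. Consider a play that stays in the prefix phase. Each of
(i)--(iii) shows him a cursor in its first cell, and shows her a cursor
or~``!''\ in its first gap. So he knows after each cell, and she knows after
each gap, that the prefix phase has not ended. The state is then determined by
the observed prefix.
\end{proof}

In a terminating play, the state $s$ is reached by some word whose track
$\sigma$ is the common prefix. That word, followed by $b$ and the pairs of the
suffix phase, is a step word. Hence the terminating plays show exactly the
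pairs of adjacent views. Each such play has a parameter, and plays with
different parameters share no view. The only effect of a strategy is to assign
an answer to each view. We say that a condition is \emph{satisfiable at $n$} if
some assignment wins all terminating plays with parameter~$n$.

The \emph{acceptance test} requires that the two answers agree, and that they
are $0$ at a start configuration and $1$ at a final one. It is satisfiable at
$n$ if, and only if, $n\notin R$.

\begin{lemma}\label{lem:reduce}
From any $\omega$-regular condition $W$ on $G$ one can compute periodic sets
$Y_0,Y_1$ such that $W$ is satisfiable at $n$ if, and only if,
$n\notin Y_0\cup(Y_1\cap R)$.
\end{lemma}

\begin{proof}
For a step $c\to c'$, let $\lambda(c)$ be the set of pairs of answers at
$\mathrm{enc}(c)$ and $\mathrm{enc}(c')$ that extend to the views in between in
such a way that all corresponding plays are in~$W$. If $c$ has no successor,
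let $\lambda(c)$ be the identity.

Given a step word with a marked position, a finite automaton can follow the
play that shows a specified pair of adjacent views at this position, with
specified answers. As the play ends in a sink, the automaton can decide whether
it is in~$W$. The answers along the whole path can be described by four sets of
positions. So, for each relation $\rho$, the step words with $\lambda(c)=\rho$
are MSO-definable. Their first tracks form a regular language. Choose $m$ such
that $1^m$ and $1^{2m}$ act in the same way on deterministic automata for these
languages and on one for the configurations without successor. Then $m$ is a
period of $\lambda$, so $\lambda$ is a labelling.

The paths of different steps share no inner view. By compactness, $W$ is
therefore satisfiable at $n$ exactly when the product of the labels along every
finite run with parameter $n$ is nonempty. This means that no configuration
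with parameter $n$ is refuted. Apply Theorem~\ref{thm:machine}.
\end{proof}

\subsection{Winner determination}

\begin{proof}[Proof of Theorem~\ref{thm:degrees}]
Let $G$ be the structure of Section~\ref{sec:game} for
\[
 R=\{(j!,0): j\text{ is odd, or }j=2e+2\text{ with }e\in S\}.
\]
It has alternating certainty by Lemma~\ref{lem:certain}.

For $e\in\N$, let $W_e$ impose the acceptance test on those terminating plays
whose first marker is in cell $(2e+2)!+d$, and accept all other plays. This is
an observable safety condition, and the coalition wins it if, and only if,
$e\notin S$. So $S$ reduces to $\Obs(G)$, and hence to $\Syn(G)$.

Conversely, let $W$ be arbitrary. The state sequences of the plays that do not
terminate form an $\omega$-regular set, and they occur under every strategy
profile. We can decide whether they all lie in~$W$. If so, then by
Lemma~\ref{lem:reduce} the coalition wins exactly when $Y_0$ and $Y_1\cap R$
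are empty. Let $m$ be a period of~$Y_1$. All pairs $(j!,0)$ with $j\ge m$ are
$\equiv_m$-equivalent, and $R$ contains some of them. The other elements of $R$
are found by fewer than $m$ queries to~$S$. So $\Syn(G)$ reduces to~$S$.
\end{proof}

\begin{corollary}\label{cor:index}
There is a two-player structure $G$ with alternating certainty for which
$\Obs(G)$ is undecidable, although the halting problem does not Turing reduce
to $\Syn(G)$. Among two-player structures with alternating certainty, it is
$\Sigma^0_3$-hard to tell whether $\Syn(G)$ is decidable, and likewise for
$\Obs(G)$.
\end{corollary}

\begin{proof}
By the Friedberg--Muchnik theorem, some recursively enumerable set is neither
recursive nor Turing complete. The indices of those recursively enumerable sets
that are recursive form a $\Sigma^0_3$-complete set~\cite{Rog67}. Apply
Theorem~\ref{thm:degrees}.
\end{proof}

\section{Recognising decidable structures}

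Corollary~\ref{cor:index} already rules out all $\Pi^0_3$ criteria. These
include the existence of a uniform bound on a computable quantity, such as the
size of the epistemic models. They also include the existence of such a bound
for each winning condition. With a third player, we can rule out every
arithmetical criterion.

\begin{theorem}\label{thm:criterion}
From a decision procedure for a tree $T\subseteq\N^*$ one can construct a
three-player game structure $G_T$ with the following properties. If $T$ has no
infinite branch, then $\Syn(G_T)$ is decidable. Otherwise, even $\Obs(G_T)$ is
undecidable. Consequently, the set of three-player structures $G$ with
decidable $\Syn(G)$ is $\Pi^1_1$-hard, and so is the set of those with
decidable $\Obs(G)$.
\end{theorem}

\begin{proof}
The last claim follows from the others, since well-foundedness of primitive
recursive trees is $\Pi^1_1$-complete~\cite{Rog67}. The third player will
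announce a path in a graph, and the other two will check one of its edges
without his knowledge.

\medskip\noindent\emph{The graph.}
Enumerate the pairs $(e,\tau)\in\N\times\N^*$ effectively and without
repetition, so that $(e,\tau)$ precedes each $(e,\tau x)$. If $(e,\tau)$ has
number $j$, put $\langle e,\tau\rangle=(2j+2)!$, and call this a \emph{main}
number. Call the factorials of odd numbers \emph{countdown} numbers. The
decidable relation $E\subseteq\N^2$ has edges
\begin{itemize}
\item from $\langle e,\tau\rangle$ to $\langle e,\tau x\rangle$, if
$\tau x\in T$ and Turing machine $e$ does not halt on the empty input within
$|\tau|$ steps;
\item from every main number to every countdown number;
\item from every countdown number to every smaller one.
\end{itemize}
If $T$ has no infinite branch, then $E$ has no infinite path. Otherwise, there
is an infinite path from $\langle e,\varepsilon\rangle$ exactly when machine
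$e$ never halts.

\medskip\noindent\emph{The structure.}
Let $G$ be the structure of Section~\ref{sec:game} for $R=\N^2\setminus E$. A
play of $G_T$ begins in an \emph{idle phase} of alternating gaps and cells. In
each cell, Player~3 chooses a bit, which becomes the colour of the state. Gaps
have colour~$0$. At the beginning, and after any cell with bit~$1$, Nature may
\emph{launch} $G$. Players 1 and~2 observe the launch and then play in~$G$.

Until two markers have been shown, Player~3 continues to choose bits, which are
displayed as before. If in some cell his bit is $1$ and no marker is shown, or
his bit is $0$ and a marker is shown, then the play \emph{aborts} in a public
sink. After the second marker, his actions are ignored and the states have a
new colour, \emph{test}, until a sink of $G$ is reached. All players observe
the colours, and Player~3 observes nothing else.

As long as his actions matter, Player~3 learns nothing from his observations.
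So his strategy amounts to a word $\xi\in\{0,1\}^\omega$. Cut $\xi$ into blocks
ending in~$1$, and say that the block $0^{a+d-1}1$ \emph{codes}~$a$. Suppose
that $G$ is launched before two blocks that code $a$ and~$b$. Then the
continuations that reach a sink of $G$ are exactly the terminating plays of $G$
with parameter $(a,b)$. If the launch is not followed by two blocks that code
numbers, no such sink is reached. Players 1 and~2 can choose their answers
independently for different launch times.

\medskip\noindent\emph{If $T$ has an infinite branch.}
Let $W_e$ make two demands. A play that reaches a sink of $G$ must pass the
acceptance test. On a play that neither aborts nor shows the colour
\emph{test}, the bits must code an infinite sequence of numbers that begins
with $\langle e,\varepsilon\rangle$. This condition is observable. The
coalition wins it if, and only if, $E$ has an infinite path from
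$\langle e,\varepsilon\rangle$, that is, if machine $e$ never halts. So
$\Obs(G_T)$ is undecidable.

\medskip\noindent\emph{If $T$ has no infinite branch.}
Let $W$ be arbitrary. The words $\xi$ for which all outcomes that avoid the
sinks of $G$ lie in $W$ form an effectively $\omega$-regular set. The condition
$W$ has finitely many residuals, and a finite automaton reading $\xi$ can keep
track of the residual after the idle prefix. Each residual induces an
$\omega$-regular condition on the terminating plays of $G$, to which
Lemma~\ref{lem:reduce} applies. Thus, two consecutive blocks that code $(a,b)$
have to satisfy
\[
 (a,b)\notin Y_0
 \qquad\text{and}\qquad
 (a,b)\in Y_1\Longrightarrow(a,b)\in E ,
\]
where $Y_0,Y_1$ belong to the residual before these blocks.

Underline the $1$ that ends the first of the two blocks whenever
$(a,b)\in Y_1$. All requirements except membership in $E$ are $\omega$-regular.
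So we can compute an $\omega$-regular language $L$ of underlined words with the
following property. The coalition wins if, and only if, $L$ contains a word in
which every underlined letter joins two blocks that code an edge of~$E$.

Call a maximal sequence of at least two blocks joined by underlined letters a
\emph{streak}. Since $E$ has no infinite path, the requirement is that every
streak is finite and codes a path. Choose a factorial $m$ such that $0^m$ and
$0^{2m}$ connect the same states of a B\"uchi automaton for $L$, both in
general and through an accepting state. Then membership in $L$ is unaffected if
we replace all coded numbers by $\equiv_m$-equivalent ones. Every factorial is
either less than $m$ or in the class of $m$, which we denote by~$\infty$.

Along a path, main numbers increase and are followed by decreasing countdown
numbers. So the sequence of classes of a path with at least one edge has the
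form
\[
 \alpha\,\infty^\ell\,\beta\qquad(\ell\ge0).
\]
Here $\alpha$ is a path of main numbers below $m$, and $\beta$ is a decreasing
sequence of countdown numbers below $m$; either may be empty. Conversely, every
such sequence comes from a path, since $\infty^\ell$ can be realised by large
countdown numbers. There are finitely many $\alpha$ and $\beta$, and we can
list them. So these sequences form a computable regular language.

Different streaks share no block. Hence the coalition wins if, and only if, $L$
contains a word in which every streak is finite and has its sequence of classes
in this language. This is an emptiness test for an $\omega$-regular language,
so $\Syn(G_T)$ is decidable.
\end{proof}

The upper bounds in this paper rely on the structure to fix which decisions a
winning condition can see. They do not apply to classifications in which the
specification may read fresh outputs of every process in every round, as
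in~\cite{FS05,Links20}. We also leave open whether Theorem~\ref{thm:criterion}
holds for two players, for whom we have shown only $\Sigma^0_3$-hardness.

\end{document}
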